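\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}{\mathbb{P}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}

\title{\Large Asymptotic Normality of the Panel IV DML Estimator:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference with the panel instrumental variables double machine learning (panel IV DML) estimator of Baiardi, Clarke, Naghi and Polselli rests on one theorem: the structural and first-stage estimators are jointly asymptotically normal, uniformly over data generating processes. The existing proof verifies the hypotheses of a general theorem on orthogonal scores. We give a direct proof, which consists of one bound on one matrix of residual cross-products, an exact identity for the estimation error, and the central limit theorem. It takes no derivatives and uses only second moments of the prediction errors. It also covers the feasible estimator, in which estimated first-stage coefficients combine the instruments. We correct the standardisation in the original statement and show by example that the corrections are necessary.

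\medskip
\noindent\textbf{Keywords:} cross-fitting, double machine learning, instrumental variables, panel data, uniform inference.\\
\textbf{JEL codes:} C14, C33, C36.
\end{abstract}

\section{Introduction}

An instrument in a panel study is often credible only after adjusting for fixed effects and for covariates whose effects have unknown form. \citet[henceforth BCNP]{bcnp} make both adjustments with their panel IV DML estimator. They difference the data, predict the outcome, treatment and instruments by cross-fitted machine learning, and run an instrumental variables (IV) regression on the residuals. Their main theorem, Proposition~2, gives the joint limiting distribution of the structural and first-stage coefficients.\footnote{Numbering and comments refer to the March 2026 version of BCNP. The result is numbered 3.2 in a later version.} Its proof has three layers. Neyman orthogonality is derived from Lemma~2.6 of \citet{ccddhnr}. Six further steps verify Assumptions~3.1 and~3.2 of that article, by bounding higher moments, continuity moduli and second derivatives over a neighbourhood of the nuisance functions. The probabilistic work is then done by Theorem~3.1 of the same article.

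This paper replaces all three layers by an argument of little more than a page. First, we place the errors of the three model equations side by side and multiply them by the instrument residuals. The resulting matrix holds both moment conditions and determines both denominators of the estimator, so no Jacobian needs an analysis of its own. Second, we compare this matrix with its cross-fitted counterpart in $L^1$. The general theorem compares scores in $L^2$, which involves the square of a product of two prediction errors and so calls for higher moments of the learners. In $L^1$, the assumed rate condition bounds that product directly. The only limit theorem we use is Lyapunov's.

Our regularity conditions are implied by those of BCNP, and under them alone we prove a uniform normal approximation for the joint estimator. The standardised form printed in BCNP has two misprints and leaves a nondegeneracy condition implicit, so it is not correct as it stands. We prove the corrected form, and Remark~\ref{rem:corr} shows that each correction is forced.

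Our argument draws on two strands of the literature. The first concerns products of regression residuals. Partialling out is due to \citet{robinson}, and cross-fitting goes back at least to \citet{schick}. Expanding a product of estimated residuals into the true product, centred cross terms and a product of errors is standard; see \citet[Section~1]{ccddhnr} and, for general scalar functionals, \citet{cns}. The closest work in technique is \citet[Theorems~6 and~8]{shah}, who treat a scalar residual covariance uniformly under mean squared error conditions. We borrow that expansion, as well as the usual device of proving uniformity along sequences of laws. Our contribution is to reduce the whole panel IV theorem to a single use of it.

The second strand establishes limit theory for neighbouring models. \citet{eb} obtain the uniform limit of the structural coefficient for cross-sectional DML with several instruments. \citet{young} study weighted partially linear regression with grouped data and no instruments. \citet{meng} proves the uniform validity of clustered Anderson--Rubin and score tests by comparing cross-fitted and oracle scores. For the joint panel result, we know of no earlier proof other than that of BCNP.

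Section~\ref{sec:frame} describes the model, Section~\ref{sec:est} states the results, and Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{sec:proofs}.

\section{Econometric Framework}\label{sec:frame}

\subsection{Notation}

For units $i=1,\dots,N$ and periods $t=1,\dots,T$ we observe a scalar outcome $Y_{it}$, a scalar treatment $D_{it}$, instruments $Z_{it}\in\mathbb R^r$ and covariates $X_{it}$. Both $T\ge2$ and $r\ge1$ are fixed. Units are independent with common law $P\in\mathcal P_N$, and dependence within a unit is unrestricted. The class $\mathcal P_N$ and the dimension of $X_{it}$ may change with $N$. An asymptotic statement holds \emph{uniformly} if it holds along every sequence $P_N\in\mathcal P_N$.

We write $\|\cdot\|$ for the Euclidean (Frobenius) norm, $\|A\|_{P,q}=(\E\|A\|^q)^{1/q}$, and $\lambda_{\min}$ for the smallest eigenvalue. The average over a set $I$ of units is $\avg_I[A]=|I|^{-1}\sum_{i\in I}A_i$, and $\avg_N$ is the average over all units. We drop the index $i$ for a generic unit.

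\subsection{Model and Assumptions}

The partially linear panel model of BCNP is
\begin{align*}
Y_{it}&=\{D_{it}-r_0(X_{it})\}\theta_0+l_0(X_{it})+\alpha_i+U_{it},\\
D_{it}&=V_{it}'\pi_0+r_0(X_{it})+\zeta_i+R_{it},\\
Z_{it}&=m_0(X_{it})+\gamma_i+V_{it},
\end{align*}
with target parameter $b_0=(\theta_0,\pi_0')'$ and fixed effects $\alpha_i,\zeta_i,\gamma_i$. A tilde denotes first differences stacked in rows $t=2,\dots,T$. Thus $\wt Y_i$ is a $(T-1)$-vector, and $\wt Z_i$ and $\wt m_{0i}$ are $(T-1)\times r$ matrices. Differencing gives
\begin{equation}\label{eq:model}
\wt Y-\wt l_0=(\wt D-\wt r_0)\theta_0+\wt U,\qquad
\wt D-\wt r_0=\wt V\pi_0+\wt R,\qquad
\wt Z-\wt m_0=\wt V.
\end{equation}
We collect the nuisance functions and the errors in the $(T-1)\times(r+2)$ matrices
\[
\eta_{0}=(\wt l_{0},\ \wt r_{0},\ \wt m_{0}),\qquad \eps=(\wt U,\ \wt R,\ \wt V).
\]
Row $t$ of $\eta_{0i}$ is a function of $X^+_{it}=(X_{it},X_{i,t-1})$. Row $t$ of $\eps_i$ is written $\eps_{it}$.

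\begin{assumption}\label{asm}
\textsc{(Moment restrictions)} $\E[\eps_{it}\mid X_{it}^+]=0$ for $t=2,\dots,T$, and $\E[\wt V'\wt U]=\E[\wt V'\wt R]=0$.
\end{assumption}

\begin{remark}
These restrictions are part of the model of BCNP. There, the differenced nuisance functions are conditional means given $X_{it}^+$ (their Section~2.2), and the period-$t$ entries of $\wt U_i$ and $\wt R_i$ have mean zero given $X_{it}^+$ and $Z_{it}-Z_{i,t-1}$ (their Appendix~A.1).
\end{remark}

\section{Estimation and Inference}\label{sec:est}

\subsection{The Estimator and its Limiting Distribution}

Split the units, independently of the data, into a fixed number $K\ge2$ of folds $I_1,\dots,I_K$ of equal size. Let $\wh\eta_k=(\wh l_k,\wh r_k,\wh m_k)$ be an estimate of $\eta_0$ trained on the units outside $I_k$, whose row $t$ is evaluated at $X_{it}^+$. The cross-fitted residuals are
\[
(\wh Y_i,\wh D_i,\wh V_i)=(\wt Y_i,\wt D_i,\wt Z_i)-\wh\eta_{ki},\qquad i\in I_k.
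\]
When $I$ is a fold or the whole sample, define $\wh b_I=(\wh\theta_I,\wh\pi_I')'$ by
\begin{equation}\label{eq:est}
\wh\pi_I=\big(\avg_I[\wh V'\wh V]\big)^{-1}\avg_I[\wh V'\wh D],\qquad
\wh\theta_I=\frac{\bar\pi'\,\avg_I[\wh V'\wh Y]}{\bar\pi'\,\avg_I[\wh V'\wh D]},
\end{equation}
with undefined expressions set to zero. Here $\bar\pi$ is either $\pi_0$, as in the proof of BCNP, or the feasible choice $\wh\pi_I$. The panel IV DML estimator $\wh b$ is either the whole-sample estimator, as in their equation~(3.3), or the average $K^{-1}\sum_k\wh b_{I_k}$, as in their Algorithm~1. Our results cover all four versions.

Put $Q=\E[\wt V'\wt V]$. The score at the true parameters, its Jacobian (up to sign) and the asymptotic variance are
\[
\psi=\begin{pmatrix}\pi_0'\wt V'\wt U\\ \wt V'\wt R\end{pmatrix},\qquad
J=\begin{pmatrix}\pi_0'Q\pi_0&0\\0&Q\end{pmatrix},\qquad
\Sigma=J^{-1}\E[\psi\psi']J^{-1}.
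\]
Let $\Phi_\Sigma$ denote the law $N(0,\Sigma)$. Fix constants $c,C>0$ and $q>4$, and positive sequences $\delta_N,\Delta_N\to0$ with $\delta_N\ge N^{-1/2}$.

\begin{proposition}[Uniform asymptotic normality]\label{prop:main}
Let the following Regularity Conditions hold for every $N$ and every $P\in\mathcal P_N$:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item model \eqref{eq:model} and Assumption~\ref{asm} hold;
\item $\|\wt Y\|_{P,q}+\|\wt D\|_{P,q}+\|\wt Z\|_{P,q}\le C$;
\item $\lambda_{\min}(Q)\ge c$ and $|\E[\pi_0'\wt V'(\wt D-\wt r_0)]|\ge c$;
\item $\E[\|\eps_{it}\|^2\mid X_{it}^+]\le C$ almost surely, for $t=2,\dots,T$;
\item for each $k$, with probability at least $1-\Delta_N$,
\[
\|\wh\eta_k-\eta_0\|_{P,2}\le\delta_N,\qquad
\|\wh m_k-\wt m_0\|_{P,2}\,\|\wh\eta_k-\eta_0\|_{P,2}\le\delta_NN^{-1/2},
\]
where the norms integrate over a new unit with $\wh\eta_k$ held fixed.
\end{enumerate}
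Then the following statements hold uniformly.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $\sqrt N(\wh b-b_0)=N^{-1/2}\sum_{i=1}^NJ^{-1}\psi_i+O_P(\delta_N)$.
\item $\E f\big(\sqrt N(\wh b-b_0)\big)-\int f\,d\Phi_\Sigma\to0$ for every bounded continuous $f$.
\item If $\lambda_{\min}(\Sigma)$ is bounded away from zero, then
\[
\Sigma^{-1/2}\sqrt N(\wh b-b_0)\xrightarrow{d}N(0,\mathrm I_{r+1}),
\]
and $\Sigma$ may be replaced by any symmetric estimator $\wh\Sigma=\Sigma+o_P(1)$, in particular by a $\sqrt N$-consistent one.
\end{enumerate}
\end{proposition}

\noindent The proof is in Appendix~\ref{sec:proofmain}.

\begin{remark}[Comparison of the conditions]
Each of (a)--(e) follows from the condition with the same letter in BCNP, after multiplying $C$ and $\delta_N$ by constants that reflect the choice of norm. BCNP impose (b) for every $q$. In (d) they condition on the whole covariate history, which gives our version by iterated expectations. In (e) they also require an $L^q$ bound on $\wh\eta_k-\eta_0$, which we do not use.
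\end{remark}

\begin{remark}[The standardisation]\label{rem:corr}
The statement in BCNP differs from (iii) in three respects. It has $\Sigma^{-1}$ for $\Sigma^{-1/2}$. Its variance formula has the intercept $\psi^b$ of the linear score, with blocks $\pi_0'\wt V'(\wt Y-\wt l_0)$ and $\wt V'(\wt D-\wt r_0)$, in place of $\psi$. Finally, it lists no lower bound on $\Sigma$, although such a bound is a hypothesis of the theorem it invokes and Step~3 of its proof takes positive definiteness for granted.

One example shows that all three changes are needed. Let $T=2$ and $r=1$, with constant covariates and $\wh\eta_k=\eta_0=0$. Let $S_1,S_2,S_3$ be uniform random signs and $B$ a Bernoulli$(\kappa)$ variable, all independent, and set
\[
\wt Z=S_1,\qquad \wt D=S_1+S_2+S_3,\qquad \wt Y=BS_3.
\]
Then $\theta_0=0$, $\pi_0=1$ and $J=\mathrm I_2$. The regularity conditions of BCNP hold with constants that do not depend on $\kappa\in(0,1]$, and
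\[
\Sigma=\begin{pmatrix}\kappa&\kappa\\ \kappa&2\end{pmatrix},\qquad
\Sigma_b:=\E[\psi^b\psi^{b\prime}]=\begin{pmatrix}\kappa&\kappa\\ \kappa&3\end{pmatrix}.
\]
For $\kappa=1$, part (ii) shows that $\Sigma^{-1/2}$ is the only symmetric positive definite matrix that standardises the limit, and it equals none of $\Sigma^{-1}$, $\Sigma_b^{-1/2}$ and $\Sigma_b^{-1}$. For $\kappa=N^{-2}$, the matrix $\Sigma$ is still invertible, but $\wh\theta=\theta_0$ with probability at least $1-1/N$. A uniform standard normal limit therefore fails without the lower bound. Part (ii) is the form of the theorem that needs no such bound.
\end{remark}

\subsection{Variance Estimation}

The theorem of BCNP takes a consistent $\wh\Sigma$ as given. As a supplement, we show that the same bounds justify the sandwich estimator clustered by unit. Let $\wh Q=\avg_N[\wh V'\wh V]$ and
\[
\wh\psi_i=\begin{pmatrix}\wh\pi'\wh V_i'(\wh Y_i-\wh D_i\wh\theta)\\ \wh V_i'(\wh D_i-\wh V_i\wh\pi)\end{pmatrix},\qquad
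\wh J=\diag(\wh\pi'\wh Q\wh\pi,\ \wh Q).
\]

\begin{proposition}[Consistency of the sandwich estimator]\label{prop:var}
Under Regularity Conditions (a)--(e), $\wh J^{-1}\avg_N[\wh\psi\wh\psi']\wh J^{-1}=\Sigma+o_P(1)$ uniformly.
\end{proposition}

\noindent The proof is in Appendix~\ref{sec:proofvar}.

\section{Conclusion}\label{sec:concl}

The error of the panel IV DML estimator depends on the data through a single matrix of residual cross-products. Estimating the nuisance functions changes that matrix by $o_P(N^{-1/2})$, and the rest is the textbook analysis of two-stage least squares. Serial dependence needs no separate treatment, because the matrix is an average over independent units and each of its terms pairs variables from the same period.

\appendix
\section{Proofs}\label{sec:proofs}

Fix any sequence $P=P_N\in\mathcal P_N$. The symbol $\lesssim$ and the word ``bounded'' refer to constants that depend only on $c,C,q,T,r$ and $K$.

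\subsection{Proof of Proposition~\ref{prop:main}}\label{sec:proofmain}

\noindent\textbf{Preliminaries.}
By (a), each row of $\eta_0$ is a conditional mean of the same row of $(\wt Y,\wt D,\wt Z)$. Jensen's inequality and (b) therefore bound $\wt Y-\wt l_0$, $\wt D-\wt r_0$ and $\wt V$ in $L^q$. Multiplying \eqref{eq:model} by $\wt V'$ and taking expectations gives
\[
Q\pi_0=\E[\wt V'(\wt D-\wt r_0)],\qquad Q\pi_0\theta_0=\E[\wt V'(\wt Y-\wt l_0)],
\]
and both right-hand sides are bounded. Condition (c) now reads $\lambda_{\min}(J)\ge c$. Hence $\pi_0$ is bounded, and so is $\theta_0$, on multiplying the second equation by $\pi_0'$. By \eqref{eq:model}, $\eps$ is then bounded in $L^q$, so that
\begin{equation}\label{eq:oracle}
\E[\wt V'\eps]=(0,\,0,\,Q),\qquad \|\wt V'\eps\|_{P,q/2}\lesssim1.
\end{equation}

\medskip
\noindent\textbf{Step 1: Bound the effect of learning.}
Let $\wh\eps=(\wh Y-\wh D\theta_0,\ \wh D-\wh V\pi_0,\ \wh V)$. We show that, when $I$ is a fold or the whole sample,
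\begin{equation}\label{eq:key}
\avg_I[\wh V'\wh\eps\,]=\avg_I[\wt V'\eps]+O_P(\delta_NN^{-1/2}).
\end{equation}
Since $K$ is fixed, it suffices to take $I=I_k$. Put $H=\wh\eps-\eps$, and let $G=\wh V-\wt V=\wt m_0-\wh m_k$ be its last $r$ columns. Then $\|H\|\lesssim\|\wh\eta_k-\eta_0\|$, because $b_0$ is bounded, and
\begin{equation}\label{eq:expand}
\wh V'\wh\eps-\wt V'\eps=A+G'H,\qquad A=\wt V'H+G'\eps.
\end{equation}
Let $\E_k$ be expectation given the partition and $\wh\eta_k$, and work on the event in (e), which $\wh\eta_k$ determines. Under $\E_k$ the units of $I_k$ are independent with law $P$, and row $t$ of $H_i$ is a fixed function of $X_{it}^+$. Each entry of $A_i$ is a sum of $2(T-1)$ products of an entry of $\eps_i$ with an entry in the same row of $H_i$. Such a product has mean zero by Assumption~\ref{asm}, and second moment at most $C\,\E_k\|H\|^2$ by (d). With (e) and the Cauchy--Schwarz inequality, this gives
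\begin{equation}\label{eq:bounds}
\E_kA=0,\qquad \E_k\|A\|^2\lesssim\delta_N^2,\qquad \E_k\|G'H\|\lesssim\delta_NN^{-1/2}.
\end{equation}
By independence across units,
\[
\E_k\big\|\avg_{I_k}[A+G'H]\big\|\le\Big(\frac KN\,\E_k\|A\|^2\Big)^{1/2}+\E_k\|G'H\|\lesssim\delta_NN^{-1/2}.
\]
The event in (e) fails with probability at most $\Delta_N\to0$, so Markov's inequality gives \eqref{eq:key}.

\medskip
\noindent\textbf{Step 2: Solve for the estimation error.}
Write $\avg_I[\wh V'\wh\eps\,]=(\wh u,\wh\rho,\wh Q)$ in blocks of $1$, $1$ and $r$ columns. Definition \eqref{eq:est} says exactly that
\begin{equation}\label{eq:exact}
\wh\pi_I-\pi_0=\wh Q^{-1}\wh\rho,\qquad
\wh\theta_I-\theta_0=\frac{\bar\pi'\wh u}{\bar\pi'(\wh Q\pi_0+\wh\rho)},
\end{equation}
whenever the inverses exist. By \eqref{eq:oracle}, \eqref{eq:key} and Chebyshev's inequality, $\wh u$, $\wh\rho$ and $\wh Q-Q$ are $O_P(N^{-1/2})$. Since $\lambda_{\min}(Q)\ge c$, the first identity gives $\bar\pi=\pi_0+O_P(N^{-1/2})$ for either choice of $\bar\pi$. The denominator in the second is then $\pi_0'Q\pi_0+O_P(N^{-1/2})$, where $\pi_0'Q\pi_0\ge c$. Thus both inverses exist with probability tending to one, and
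\[
\wh b_I-b_0=J^{-1}\begin{pmatrix}\pi_0'\wh u\\ \wh\rho\end{pmatrix}+O_P(N^{-1})
=J^{-1}\avg_I[\psi]+O_P(\delta_NN^{-1/2}),
\]
by \eqref{eq:key} and $\delta_N\ge N^{-1/2}$. Taking $I$ to be the whole sample, or averaging over the folds, proves (i).

\medskip
\noindent\textbf{Step 3: Apply the central limit theorem.}
We use Lyapunov's theorem, a special case of \citet[Proposition~2.27]{vdv}: if for each $N$ the vectors $w_{N1},\dots,w_{NN}$ are iid, centred and of fixed dimension, $\sup_N\E\|w_{N1}\|^\nu<\infty$ for some $\nu>2$, and $\E[w_{N1}w_{N1}']\to\Sigma_*$, then $N^{-1/2}\sum_iw_{Ni}\xrightarrow{d}N(0,\Sigma_*)$. The limit $\Sigma_*$ may be singular.

By \eqref{eq:oracle}, $J^{-1}\psi$ is centred and bounded in $L^{q/2}$, with $q/2>2$. In particular its variance $\Sigma$ is bounded, so every subsequence has a further subsequence along which $\Sigma\to\Sigma_*$. It suffices to prove (ii) and (iii) along the latter. There, (i) and Lyapunov's theorem give $\sqrt N(\wh b-b_0)\xrightarrow{d}N(0,\Sigma_*)$. Since also $\Phi_\Sigma\to\Phi_{\Sigma_*}$ weakly, (ii) follows. In (iii), $\Sigma_*$ is positive definite, so $\Sigma^{-1/2}$ and $\wh\Sigma^{-1/2}$ both tend to $\Sigma_*^{-1/2}$ in probability, and Slutsky's lemma completes the proof. \qed

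\begin{remark}[Other scores]
BCNP also mention a reduced-form score and a weighted score. The reduced-form estimator $\wh Q^{-1}\avg_I[\wh V'\wh Y]$ differs from $\pi_0\theta_0$ by exactly $\wh Q^{-1}(\wh u+\theta_0\wh\rho)$, so the same steps apply to it.

The weights are omitted from their estimator and their proof, but known weights are easily restored. Let each weight matrix $\Omega$ be a function of the whole covariate history $X$, with eigenvalues in $[c,C]$. Because weighting mixes periods, suppose that $\E[\wt V\mid X]=0$, that $\E[(\wt U,\wt R)\mid X,\wt Z]=0$, and that (d) holds given $X$. Then Step~1 applies to $\wh V'\Omega^{-1}\wh\eps$ with $X$ in place of $X_{it}^+$. Steps~2 and~3 follow on using each identity in \eqref{eq:exact}, and each block of $\psi$ and $J$, with its own weight.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:var}}\label{sec:proofvar}

Let $s=\vect(\wt V'\eps)$ and $\wh s=\vect(\wh V'\wh\eps)$. Following \citet{shah}, we bound the $\ell^2$ norm of the products of errors by their $\ell^1$ norm. On the event in (e), \eqref{eq:expand} and \eqref{eq:bounds} give
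\[
\E_k\Big(\sum_{i\in I_k}\|\wh s_i-s_i\|^2\Big)^{1/2}
\le\big(N\,\E_k\|A\|^2\big)^{1/2}+N\,\E_k\|G'H\|\lesssim\sqrt N\,\delta_N.
\]
Hence $\avg_N\|\wh s-s\|^2=o_P(1)$.

For independent centred scalars $w_i$ and $1\le\nu\le2$, one has $\E|\sum_iw_i|^\nu\le2\sum_i\E|w_i|^\nu$ \citep{vbe}. Apply this to the entries of $s_is_i'-\E[ss']$ with $\nu=\min(2,q/4)>1$. By \eqref{eq:oracle}, it gives $\avg_N[ss']=\E[ss']+o_P(1)$, where $\E[ss']$ is bounded. The Cauchy--Schwarz inequality then yields $\avg_N[\wh s\,\wh s']=\E[ss']+o_P(1)$.

Finally, $\wh\psi_i=L(\wh b)\wh s_i$ and $\psi_i=L(b_0)s_i$, where $L(b)$ is the linear map
\[
\vect(u,\rho,\Gamma)\longmapsto
\begin{pmatrix}\pi'\{u-(\Gamma\pi_0+\rho)(\theta-\theta_0)\}\\ \rho-\Gamma(\pi-\pi_0)\end{pmatrix},
\qquad b=(\theta,\pi')'.
\]
Step~2 above shows that $L(\wh b)=L(b_0)+o_P(1)$ and $\wh J^{-1}=J^{-1}+o_P(1)$, with $L(b_0)$ and $J^{-1}$ bounded. Therefore
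\[
\wh J^{-1}\avg_N[\wh\psi\wh\psi']\wh J^{-1}
=J^{-1}L(b_0)\,\E[ss']\,L(b_0)'J^{-1}+o_P(1)=\Sigma+o_P(1),
\]
as claimed. \qed

\end{document}
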